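\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Exact realization of offsets in set input-to-state stability under input delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set input-to-state stability (ISS) is known to survive a small input delay, up to an offset and a restriction on the initial data. This article determines how the least offset can depend on a constant delay $\tau\in[0,1]$. First, for locally Lipschitz loops, we show that it is upper semicontinuous wherever it is smaller than the restriction. Next we construct one polynomial loop in $\R^{17}$, with a linear feedback, a fixed compact target set and one real parameter, that has the following property. For every upper semicontinuous $\mu:[0,1]\to[0,1]$ with $\mu(0)=0$, some parameter value makes the least offset equal to $\mu(\tau)$ at every delay. Thus the offset can vanish arbitrarily slowly, or be zero exactly at $\tau=0$ and at the irrational delays. When the target is an equilibrium, we prescribe the offset up to constant factors, and we do the same for the restriction in a loop without disturbances. The results concern a given feedback and do not address its redesign.
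\end{abstract}

\section{Introduction}
A feedback is usually designed as if it acted instantly, and is then implemented through actuators and networks that delay it. It is therefore important to know which guarantees of the design remain valid under a small input delay. For nonlinear systems with disturbances, this question is usually posed in the ISS framework, surveyed in \cite{survey}.

The basic answer is due to Teel \cite{teel}. If a smooth feedback renders the origin ISS, then the delayed loop is ISS with the same gain, up to an offset and a restriction. The offset tends to zero and the restriction tends to infinity as the delay vanishes. Sinha, Mor\u{a}rescu and Srikant \cite[Theorem 4]{sinha} extend this statement to compact invariant sets containing the origin. Stronger conclusions are available under further Lyapunov inequalities or small-gain conditions \cite{mazenc,efimov}. On the negative side, delayed Duffing oscillators have large periodic solutions for arbitrarily small delays \cite{davidow,fiedler}.

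The theorems in \cite{teel,sinha} give only limits as the delay tends to zero. One may hope for more when the plant is polynomial: a power law for the offset, monotonicity in the delay, or an interval of small delays on which the offset is either always zero or always positive. Stability of polynomial systems is known to be delicate. It has no algebraic or analytic criterion in general \cite{arnold,ilya76}, and it is undecidable \cite{korda}. Stable polynomial equilibria may also lack Lyapunov functions in broad definable classes \cite{gasanov}. To our knowledge, however, no earlier work identifies which functions of the delay occur as offsets.

The contributions of the article are the following. Throughout, the delay is constant and lies in $[0,1]$, and the feedback is given.
\begin{enumerate}
\item For a locally Lipschitz loop, the least offset is upper semicontinuous in the delay wherever it is smaller than the restriction (Theorem \ref{usc}).
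\item Every upper semicontinuous $\mu:[0,1]\to[0,1]$ with $\mu(0)=0$ is \emph{exactly} the least offset of one fixed network of Stuart--Landau oscillators, for a suitable value of one real parameter (Theorem \ref{exact}). This characterizes the least offsets with values in $[0,1]$ (Corollary \ref{char}), and shows that all three hopes above fail.
\item For an equilibrium, every such $\mu$ is realized up to constant factors (Theorem \ref{point}). In a loop without disturbances, every lower semicontinuous restriction $R:[0,1]\to[1,\infty]$ with $R(0)=\infty$ is realized up to constant factors (Theorem \ref{restr}).
\item In one example the offset can be removed at almost every delay, while any fixed gain can be kept with zero offset only on a nowhere dense set of delays.
\end{enumerate}

Section \ref{prelim} fixes the definitions and recalls the classical facts that we use. Section \ref{main} proves the results and compares them with the literature. Section \ref{examples} gives two examples, and Section \ref{concl} concludes.

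\section{Preliminaries}\label{prelim}
The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The norm $|\cdot|$ is Euclidean, except that $|m|=\sum_j|m_j|$ for integer vectors. We identify $\C$ with $\R^2$, so that a polynomial on $\C^n$ is a polynomial in the real and imaginary parts. We put $1/0=\infty$, $1/\infty=0$ and $r^+=\max\{r,0\}$.

\subsection{Set-stability for systems with input delay}
Consider the loop
\begin{equation}\label{loop}
\dot x(t)=f\big(x(t),k(x(t-\tau)),w(t)\big),\qquad \tau\in[0,1],
\end{equation}
where $f$ and $k$ are locally Lipschitz. The disturbance $w$ is measurable, with finite essential supremum $\|w\|$. The initial history $x_0$ is continuous on $[-1,0]$. For a nonempty compact set $A$, let $|x|_A$ be the distance from $x$ to $A$, and let
\[
\|x_t\|_A=\max_{-1\le s\le0}|x(t+s)|_A .
\]
We omit the subscript when $A=\{0\}$. A solution is \emph{unforced} if $w=0$. It is \emph{entire} if it is unforced and solves \eqref{loop} on all of $\R$.

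\begin{defn}[Set ISS with offset]
The set $A$ is ISS with offset $\nu\ge0$ and restriction $(\Delta,\Delta_w)$ if there are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K$ such that every solution with $\|x_0\|_A\le\Delta$ and $\|w\|\le\Delta_w$ exists for $t\ge0$ and satisfies
\begin{equation}\label{iss}
|x(t)|_A\le\beta(\|x_0\|_A,t)+\gamma(\|w\|)+\nu .
\end{equation}
It is globally ISS with offset $\nu$ if this holds with $\Delta=\Delta_w=\infty$.
\end{defn}

\begin{defn}[Least offset]
For $0<\Delta\le\infty$, the least offset $\mu_\Delta(\tau)\in[0,\infty]$ is the infimum of the $\nu$ for which $A$ is ISS with offset $\nu$ and restriction $(\Delta,0)$ at the delay $\tau$.
\end{defn}

Thus $\mu_\Delta(\tau)$ is a lower bound for the offset under every choice of $\gamma$ and $\Delta_w$. In \cite{teel,sinha} the three terms in \eqref{iss} are combined by a maximum. This does not change the infimum, since \eqref{iss} implies the maximum form with any offset larger than $\nu$, after multiplying $\beta$ and $\gamma$ by a constant.

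We call the loop \emph{nominally ISS} if $A$ is globally ISS with zero offset at $\tau=0$. For compact invariant sets, this is equivalent to the existence of a smooth ISS-Lyapunov function \cite{sontag}, which is the form of the hypothesis in \cite{sinha}.

\subsection{Small divisors}
For $\alpha\in(2,3)$, put
\[
\omega=\omega(\alpha)=(\sqrt2,\sqrt3,\alpha,-1).
\]
We call $\alpha$ \emph{nonresonant} if $m\cdot\omega\ne0$ for all $m\in\Z^4\setminus\{0\}$. We call it \emph{Diophantine} if there are $c,\kappa>0$ with $|m\cdot\omega|\ge c|m|^{-\kappa}$ for all such $m$.

The product of the four conjugates of $m\cdot\omega(\sqrt6)$ is a nonzero integer. Hence
\begin{equation}\label{liou}
|m\cdot\omega(\sqrt6)|\ge(\sqrt6\,|m|)^{-3},\qquad m\in\Z^4\setminus\{0\}.
\end{equation}
Almost every $\alpha$ is Diophantine, by \eqref{liou} for $m_3=0$ and by the Borel--Cantelli lemma for $m_3\neq0$.

We use the following classical facts. The bracket $\langle\cdot\rangle$ denotes the mean over $\mathbb T^4=(\R/2\pi\Z)^4$.

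\begin{prop}[Weyl]\label{weyl}
If $\alpha$ is nonresonant and $G$ is continuous on $\mathbb T^4$, then $T^{-1}\int_0^TG(\theta+\sigma\omega)\,d\sigma\to\langle G\rangle$ as $T\to\infty$, uniformly in $\theta$.
\end{prop}

\begin{prop}[Baire, Bernstein]\label{bb}
Every lower semicontinuous $F:[0,1]\to[1,\infty]$ is the pointwise limit of continuous real functions $1/2\le F_0<F_1<\cdots$. Every positive continuous function on $[0,1]$ is a uniform limit of finite sums of terms $Cp^{r_1}(1-p)^{r_2}$, with $C>0$ and nonnegative integers $r_1,r_2$ such that $r_1+r_2\ge1$.
\end{prop}

\section{Main Results}\label{main}
The construction has three steps. We first show that a series with small divisors can be made equal to any lower semicontinuous function with values in $[1,\infty]$. We then give a system of phase oscillators whose threshold for unbounded rotation is the reciprocal of that series. Finally we turn the threshold into an offset. We begin with the facts that hold for general loops.

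\subsection{General properties of the least offset}
The first result is a form of the upper semicontinuity of attractors \cite{hale}.

\begin{theo}\label{usc}
Let $0<\Delta<\infty$. The least offset $\mu_\Delta$ of \eqref{loop} is upper semicontinuous at every $\tau_0\in[0,1]$ with $\mu_\Delta(\tau_0)<\Delta$.
\end{theo}

\begin{proof}
Take $\nu>\mu_\Delta(\tau_0)$ and $\eta\in(0,1)$ with $\nu+2\eta\le\Delta$. Let $\beta$ be as in \eqref{iss} for $\tau_0$ and $\nu$. Choose $T\ge1$ with $\beta(\Delta,T-1)\le\eta$.

Let $x$ be an unforced solution for the delay $\tau$, with $\|x_0\|_A\le\Delta$, and let $\sigma=|\tau-\tau_0|>0$. Choose a continuous $\ell:[-1,0]\to[-1,0]$ with $\ell(0)=0$ and $\ell(t-\tau_0)=t-\tau$ for $0\le t\le\tau_0-2\sigma$. Let $\tilde x$ be the unforced solution for the delay $\tau_0$ with history $x_0\circ\ell$. It is bounded, and it is Lipschitz for $t\ge0$, with constants independent of $x_0$.

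Put $e(t)=\max_{[0,t]}|x-\tilde x|$. As long as $e(t)\le1$, the quantity $|x(t-\tau)-\tilde x(t-\tau_0)|$ is zero for $t\le\tau_0-2\sigma$ and at most $e(t)+C\sigma$ for $t\ge\tau_0+\sigma$. It is at most $C$ on the remaining interval, whose length is at most $3\sigma$. Here $C$ does not depend on $x_0$ or $\tau$. Gronwall's inequality gives $e(2T)\le\eta$ for small $\sigma$, uniformly in $x_0$. Therefore
\[
|x(t)|_A\le\beta(\|x_0\|_A,t)+\nu+\eta,\qquad 0\le t\le2T.
\]
In particular $|x(t)|_A\le\nu+2\eta\le\Delta$ on $[T-1,2T]$. Restarting at $T,2T,\dots$ extends this bound to all $t\ge T$. Hence $\mu_\Delta(\tau)\le\nu+2\eta$.
\end{proof}

The next two lemmas will provide the upper bounds on the offsets.

\begin{lemma}\label{upper}
Fix $\tau\in[0,1]$ and $\nu\ge0$, and assume the following.
\begin{enumerate}
\item For each $\xi\in A$, the set $A$ is forward invariant for $\dot x=f(x,k(\xi),0)$.
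\item All solutions exist for $t\ge0$. For some nondecreasing $\Lambda:\R_{\ge0}\to\R_{\ge0}$, they satisfy $|x(t)|_A\le\Lambda(\|x_0\|_A+\|w\|)$ for $t\ge0$ and $|x(t)|_A\le\Lambda(\|w\|)$ for $t\ge3$.
\item Every bounded entire solution satisfies $|x(t)|_A\le\nu$ for all $t$.
\end{enumerate}
Then $A$ is globally ISS with offset $\nu$.
\end{lemma}

\begin{proof}
Let $E(r,q,t)$ be the supremum of $(|x(t')|_A-\nu)^+$ over $\|x_0\|_A\le r$, $\|w\|\le q$ and $t'\ge t$. We claim that $E(r_n,q_n,t_n)\to0$ if $q_n\to0$ and either $t_n\to\infty$ or $r_n\to0$. In the first case $r_n=\infty$ is allowed.

If not, then along a subsequence there are admissible solutions $x^n$ and times $t'_n\ge t_n$ with $|x^n(t'_n)|_A\ge\nu+\eta$ for some $\eta>0$. Suppose that $t'_n$ is unbounded. By Point 2 and the Arzel\`a--Ascoli theorem, a subsequence of $x^n(t_n'+\cdot)$ converges to a bounded entire solution. This contradicts Point 3.

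Suppose instead that $t'_n$ is bounded, so that $r_n\to0$. Let $\bar x,\xi\in A$ be nearest points to $x(t)$ and $x(t-\tau)$. Compare $x$ with the solution of $\dot x=f(x,k(\xi),0)$ that starts from $\bar x$, which stays in $A$ by Point 1. This gives
\[
\tfrac{d}{dt}|x(t)|_A\le C(\|x_t\|_A+\|w\|)
\]
almost everywhere, with $C$ uniform on bounded sets. Gronwall's inequality yields $|x^n(t'_n)|_A\to0$, again a contradiction. The claim follows.

Now put $\gamma_0(0)=0$ and
\begin{align*}
\gamma_0(q)&=\max\{E(q,q,0),\,E(\infty,q,3+1/q)\},\qquad q>0,\\
\beta_0(r,t)&=E\big(r,\min\{r,1/(t-3)^+\},t\big).
\end{align*}
If $q>r$, or if $t\ge3+1/q$, then $E(r,q,t)\le\gamma_0(q)$. Otherwise $E(r,q,t)\le\beta_0(r,t)$. Both functions are finite. The function $\gamma_0$ is nondecreasing and tends to zero at zero. The function $\beta_0$ is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0$ and as $t\to\infty$. They are therefore majorized by functions of class $\mathcal K$ and $\mathcal{KL}$.
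\end{proof}

\begin{lemma}\label{back}
Let $\varrho$ be positive, bounded and $C^1$ on $(-\infty,0]$. Suppose that $\dot\varrho/\varrho\le G(t)-\varrho^n$, with $G$ continuous and $n>0$. Then $\sup_{t\le0}\int_t^0G=\infty$.
\end{lemma}

\begin{proof}
If the supremum is $M<\infty$, then $\log\varrho(t)\ge\log\varrho(0)-M+\int_t^0\varrho^n$. So $\varrho$ is bounded away from zero, and the same inequality then makes it unbounded.
\end{proof}

\subsection{A universal series with small divisors}
Let $\M$ be the set of $m\in\Z_{\ge0}^4$ with $|m|$ odd. For $m\in\M$ and $p\in[0,1]$, define
\[
b_m=\frac{300^{-|m|}\,|m|!}{m_1!\,m_2!\,m_3!\,m_4!},\qquad c_m(p)=b_m\,p^{m_1}(1-p)^{m_2}.
\]
The multinomial theorem gives
\begin{equation}\label{coef}
300^{-|m|}\le b_m\le75^{-|m|},\qquad \sum_{|m|=n}c_m(p)=100^{-n}\quad(n\text{ odd}).
\end{equation}
For nonresonant $\alpha$, put
\[
\Sigma_\alpha(p)=\sum_{m\in\M}\frac{c_m(p)}{(m\cdot\omega(\alpha))^2}\in(0,\infty].
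\]
If $\alpha$ is Diophantine, the series converges uniformly and $\Sigma_\alpha$ is continuous. By \eqref{liou} and \eqref{coef},
\begin{equation}\label{start}
\Sigma_{\sqrt6}(p)\le\frac1{100}+\sum_{n\ge3\text{ odd}}216\,n^6\,100^{-n}<\frac15 .
\end{equation}

The key observation is that a tiny change of $\alpha$ can add one prescribed Bernstein term to $\Sigma_\alpha$, and almost nothing else.

\begin{lemma}\label{bump}
Let $\alpha\in(2,3)$ be Diophantine, let $C,\eta>0$, and let $r_1,r_2\ge0$ be integers with $r_1+r_2\ge1$. There is a Diophantine $\alpha'\in(2,3)$ with $|\alpha'-\alpha|<\eta$ and
\[
\max_{p\in[0,1]}\big|\Sigma_{\alpha'}(p)-\Sigma_\alpha(p)-Cp^{r_1}(1-p)^{r_2}\big|<\eta .
\]
\end{lemma}

\begin{proof}
Let $n$ be a large prime. Choose an integer $l$ such that $|l-r_1\sqrt2-r_2\sqrt3-n\alpha|\le1$ and $r_1+r_2+n+l$ is odd. Then $m^*=(r_1,r_2,n,l)$ belongs to $\M$, its entries have no common factor, and $n\le|m^*|\le5n$. Put
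\[
\alpha^*=\frac{l-r_1\sqrt2-r_2\sqrt3}{n},\qquad d=\frac1n\sqrt{\frac{b_{m^*}}{C}},\qquad \rho=\min\Big\{1,\frac{\eta}{4C}\Big\}.
\]
Note that $m^*\cdot\omega(\alpha^*)=0$. We choose $\alpha'$ in the interval
\[
J=[\alpha^*+d,\ \alpha^*+(1+\rho)d].
\]
For large $n$, every $\alpha'\in J$ lies in $(2,3)$ and satisfies $|\alpha'-\alpha|\le2/n<\eta$. Let $c,\kappa$ be Diophantine constants of $\alpha$, and put $L=n^{1/(\kappa+2)}<n$. We split $\Sigma_{\alpha'}$ into four parts. All limits below are taken as $n\to\infty$ and are uniform in $p$.

\emph{The mode $m^*$.} We have $m^*\cdot\omega(\alpha')=n(\alpha'-\alpha^*)$. So this term lies between $(1+\rho)^{-2}$ and $1$ times $Cp^{r_1}(1-p)^{r_2}$. The error is at most $2C\rho\le\eta/2$.

\emph{The multiples $jm^*$, $j\ge3$.} By \eqref{coef}, their sum is at most
\[
C\sum_{j\ge3}\frac{b_{jm^*}}{b_{m^*}}\le C\sum_{j\ge3}(300\cdot75^{-j})^{|m^*|}\longrightarrow0,
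\]
where the sums run over odd $j$.

\emph{The modes with $|m|\le L$.} For these modes,
\[
\Big|\frac{m\cdot\omega(\alpha')}{m\cdot\omega(\alpha)}-1\Big|\le\frac{2L^{\kappa+1}}{cn}=\frac2{cL}\longrightarrow0 .
\]
Hence their sum tends to $\Sigma_\alpha(p)$, uniformly in $\alpha'\in J$.

\emph{The remaining modes.} Let $m\in\M$ have $|m|>L$ and not be a multiple of $m^*$. The integer vector $v=nm-m_3m^*$ is nonzero, and it has $v_3=0$ and $|v|\le6n|m|$. Put $\xi_m=m\cdot\omega(\alpha^*)$. Then $n\xi_m=v\cdot\omega(\alpha^*)=v\cdot\omega(\sqrt6)$, and \eqref{liou} gives
\begin{equation}\label{xi}
|\xi_m|\ge(15n|m|)^{-4}.
\end{equation}
Call $\alpha'\in J$ bad for $m$ if $|m\cdot\omega(\alpha')|<|m|^{-5}|\xi_m|$. We have
\[
m\cdot\omega(\alpha')=\xi_m+m_3(\alpha'-\alpha^*),\qquad 0<\alpha'-\alpha^*\le2d .
\]
If a bad point exists, then $m_3\neq0$ and $|\xi_m|\le4m_3d$. The bad points therefore form a set of length at most $2|m|^{-5}|\xi_m|/m_3\le8d|m|^{-5}$.

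The series $\sum_{m\in\M}|m|^{-5}$ converges. So for large $n$, the union of the bad sets has measure less than $\rho d$, the length of $J$. Choose a Diophantine $\alpha'\in J$ outside this union. By \eqref{xi} and $n\le|m|^{\kappa+2}$, the remaining modes contribute at most
\[
15^8\sum_{|m|>L}75^{-|m|}\,|m|^{8\kappa+34}\longrightarrow0 .
\]
Adding the four parts proves the lemma.
\end{proof}

\begin{prop}\label{series}
For every lower semicontinuous $F:[0,1]\to[1,\infty]$, there is a nonresonant $\alpha\in(2,3)$ with $\Sigma_\alpha(p)=F(p)$ for all $p\in[0,1]$.
\end{prop}

\begin{proof}
Take $F_j$ as in Proposition \ref{bb}. We construct nested compact intervals $I_j$, and Diophantine numbers $\alpha_j$ in their interiors, such that $\Sigma_{\alpha_j}<F_j$ on $[0,1]$. By \eqref{start}, we may start with $\alpha_0=\sqrt6$ and $I_0=[2.1,2.9]$.

Given $\alpha_j$ and $I_j$, the function $\frac12(F_j+F_{j+1})-\Sigma_{\alpha_j}$ is positive and continuous. Approximate it by a finite sum as in Proposition \ref{bb}, and apply Lemma \ref{bump} once for each term. This gives a Diophantine $\alpha_{j+1}$ in the interior of $I_j$ with
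\[
F_j<\Sigma_{\alpha_{j+1}}<F_{j+1}\quad\text{on }[0,1].
\]
By uniform convergence, a finite partial sum of $\Sigma_{\alpha_{j+1}}$ already exceeds $F_j$ on $[0,1]$. Choose $I_{j+1}\subset I_j$ around $\alpha_{j+1}$, of length at most $2^{-j}$. Take it so small that, for all parameters in $I_{j+1}$, this partial sum still exceeds $F_j$ and $m\cdot\omega\ne0$ for $0<|m|\le j$.

The common point $\alpha$ of the intervals is nonresonant and satisfies $\Sigma_\alpha>F_j$ for all $j$. Hence $\Sigma_\alpha\ge F$. Since $\alpha_j\to\alpha$, Fatou's lemma gives $\Sigma_\alpha\le\liminf_j\Sigma_{\alpha_j}\le F$.
\end{proof}

\subsection{A phase model with a prescribed threshold}
For $z_1,\dots,z_7\in\C$ and $p\in\R$, define the polynomials
\begin{equation}\label{polys}
\begin{gathered}
Z=\frac{pz_1+(1-p)z_2+z_3+z_4}{300},\qquad N=(1-|Z|^2)\re Z,\qquad D=|1-Z^2|^2,\\
a=D\,\re z_5\,\re z_6,\qquad \epsilon=\re z_7,\\
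\Omega_j=\omega_j\,a\ \ (1\le j\le4),\qquad \Omega_5=D\,\re z_6\,\im z_6,\qquad \Omega_6=-\epsilon N\re z_5,\qquad \Omega_7=0 .
\end{gathered}
\end{equation}
If $p\in[0,1]$ and all $|z_j|\le1$, then $|Z|\le1/100$, $0.99\le D\le1.01$ and $|a|\le1.01$.

Fix $p\in[0,1]$ and a nonresonant $\alpha$. The \emph{phase model} is the system $\dot z_j=i\Omega_jz_j$ on the torus $|z_1|=\dots=|z_7|=1$. Write $z_j=e^{i\theta_j}$ for $j\le4$, $z_5=e^{i\phi}$ and $z_6=e^{i\chi}$. Then $\epsilon\in[-1,1]$ is constant, and the model reads
\begin{equation}\label{phase}
\dot\theta=a\,\omega,\qquad \dot\phi=D\sin\chi\cos\chi,\qquad \dot\chi=-\epsilon N\cos\phi,\qquad a=D\cos\phi\cos\chi .
\end{equation}
On this torus,
\[
h(\theta):=\frac ND=\re\frac{Z}{1-Z^2}=\sum_{m\in\M}c_m(p)\cos(m\cdot\theta).
\]

Put $s(t)=\int_0^ta$, so that $\theta(t)=\theta(0)+s(t)\omega$. Let $\psi$ solve
\begin{equation}\label{psi}
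\psi''(\sigma)=-\epsilon\,h(\theta(0)+\sigma\omega),\qquad \psi(0)=\sin\phi(0),\quad\psi'(0)=\sin\chi(0).
\end{equation}
By \eqref{phase}, $\frac d{dt}\sin\chi=-\epsilon h\dot s$ and $\frac d{dt}\sin\phi=\dot s\sin\chi$. Hence
\begin{equation}\label{walls}
\sin\chi(t)=\psi'(s(t)),\qquad \sin\phi(t)=\psi(s(t)).
\end{equation}
Thus $s$ can only move through intervals on which $|\psi|\le1$ and $|\psi'|\le1$. The next two lemmas show that the threshold for unbounded motion is $|\epsilon|=1/\Sigma_\alpha(p)$.

\begin{lemma}\label{trap}
Let $\epsilon_0>1/\Sigma_\alpha(p)$. There is $M<\infty$ such that every solution of the phase model with $|\epsilon|\ge\epsilon_0$ satisfies $|s(t)-s(t')|\le M$ for all $t,t'$.
\end{lemma}

\begin{proof}
Let $K(\theta)=\sum_{m\in\Z^4}\lambda_me^{im\cdot\theta}$ be the Fej\'er kernel, with $\lambda_m=\prod_j(1-|m_j|/n)^+$. It is nonnegative and has mean one. By monotone convergence, we can fix $n$ such that
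\[
S:=\sum_{m\in\M}\frac{\lambda_mc_m(p)}{(m\cdot\omega)^2}>\frac1{\epsilon_0}.
\]
With sums over all $m\in\Z^4$ with $|m|$ odd, define the trigonometric polynomials
\[
P(\theta)=\sum\lambda_m\cos(m\cdot\theta),\qquad Q(\theta)=\sum\frac{\lambda_m\cos(m\cdot\theta)}{(m\cdot\omega)^2}.
\]
Since $2P(\theta)=K(\theta)-K(\theta+(\pi,\pi,\pi,\pi))$, we have $\langle|P|\rangle\le1$. Also $\langle hQ\rangle=S$.

Along the line $\sigma\mapsto\theta(0)+\sigma\omega$ we have $Q''=-P$. By \eqref{psi},
\[
(\psi Q'-\psi'Q)'=\epsilon hQ-\psi P .
\]
Let $I$ be an interval traversed by $s$. By \eqref{walls}, $|\psi|\le1$ and $|\psi'|\le1$ on $I$. Integration over $I$ gives
\[
\epsilon_0\Big|\frac1{|I|}\int_IhQ\Big|\le\frac1{|I|}\int_I|P|+\frac{C}{|I|},
\]
where $C$ depends only on $Q$ and $\omega$. If $|I|$ could be arbitrarily large, Proposition \ref{weyl} would give $\epsilon_0S\le1$, a contradiction.
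\end{proof}

\begin{lemma}\label{run}
Let $0<\epsilon\le1$ and $\epsilon\Sigma_\alpha(p)<1$. The phase model has a solution with this value of $\epsilon$ for which
\[
\liminf_{t\to\infty}\frac{s(t)}t\ge\frac{\sqrt\epsilon}{300}.
\]
If $\epsilon\Sigma_\alpha(p)\le1/2$, then this solution also satisfies $a\ge4/5$ at all times.
\end{lemma}

\begin{proof}
Put $q_m=\epsilon c_m(p)/(m\cdot\omega)^2\ge0$, so that $\sum q_m=\epsilon\Sigma_\alpha(p)<1$. Define
\[
\Psi(\theta)=\sum_{m\in\M}q_m\cos(m\cdot\theta),\qquad \psi(\sigma)=\Psi(\sigma\omega).
\]
By the Cauchy--Schwarz inequality and \eqref{coef},
\[
\sum q_m|m\cdot\omega|\le\Big(\sum q_m\Big)^{1/2}\Big(\epsilon\sum c_m(p)\Big)^{1/2}\le99^{-1/2}.
\]
So $\psi$ can be differentiated twice term by term, with $|\psi'|\le99^{-1/2}$ and $\psi''(\sigma)=-\epsilon h(\sigma\omega)$. Let $s$ solve
\[
\dot s=D\sqrt{1-\psi(s)^2}\,\sqrt{1-\psi'(s)^2},\qquad s(0)=0,
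\]
with $D$ evaluated at $\theta=s\omega$. Then $\theta=s\omega$, $\phi=\arcsin\psi(s)$ and $\chi=\arcsin\psi'(s)$ solve \eqref{phase}, and
\[
a=\dot s\ge0.98\sqrt{1-\Psi(\theta)^2}.
\]
Thus $a$ is bounded away from zero. If $\epsilon\Sigma_\alpha(p)\le1/2$, then $|\Psi|\le1/2$ and $a\ge4/5$.

In general, the modes $(0,0,1,0)$ and $(0,0,0,1)$ both have $q_m\ge\epsilon/2700$. Using $1-|\cos v|\ge\frac12\sin^2v$, we obtain
\[
1-\Psi^2\ge1-|\Psi|\ge\sum_mq_m\big(1-|\cos(m\cdot\theta)|\big)\ge\frac{\epsilon}{2700}\,|\sin\theta_3\sin\theta_4| .
\]
The mean of $|\sin v|^{-1/2}$ is at most $2$, because $\sin v\ge2v/\pi$ on $[0,\pi/2]$. Proposition \ref{weyl}, applied to the continuous function $(1-\Psi^2)^{-1/2}$, now gives
\[
\limsup_{t\to\infty}\frac t{s(t)}\le\frac{\langle(1-\Psi^2)^{-1/2}\rangle}{0.98}\le\frac{4\sqrt{2700}}{0.98\sqrt\epsilon}<\frac{300}{\sqrt\epsilon}. \qedhere
\]
\end{proof}

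\subsection{Exact realization of the offset}
We can now define the loop. Its state is $x=(z_0,\dots,z_7,y)\in\C^8\times\R=\R^{17}$, its control is $u\in\C$, and a disturbance enters every equation:
\begin{equation}\label{net}
\begin{aligned}
\dot z_j&=(1-|z_j|^2+i\Omega_j)z_j+w_j,\qquad 0\le j\le7,\\
\dot y&=300\,a\,|z_0z_1\cdots z_7|^2\,y-y^3+w_8 .
\end{aligned}
\end{equation}
Here $\Omega_0=1$, and the polynomials \eqref{polys} are evaluated at
\[
p=\big(\im(z_0\bar u)\big)^2 .
\]
The feedback is $k(x)=z_0$, so that $u(t)=z_0(t-\tau)$. The only free parameter is $\alpha$. The target set is
\[
A=\{x\in\mathcal B:\ y\,\re z_7=0\},\qquad \mathcal B=\{x:\ |z_0|,\dots,|z_7|\le1,\ |y|\le20\}.
\]
It is compact, contains the origin, and does not depend on $\alpha$. Moreover,
\begin{equation}\label{dist}
|x|_A=\min\{|y|,|\re z_7|\},\qquad x\in\mathcal B .
\end{equation}
The minimum in \eqref{dist} is what makes the realization exact: the precise size of $y$ is irrelevant once it exceeds $|\re z_7|$.

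\begin{theo}\label{exact}
Let $\mu:[0,1]\to[0,1]$ be upper semicontinuous, with $\mu(0)=0$. There is $\alpha\in(2,3)$ such that the loop \eqref{net} has the following properties for every $\tau\in[0,1]$.
\begin{enumerate}
\item The set $A$ is globally ISS with offset $\mu(\tau)$.
\item For all $\Delta>0$ and $0<\epsilon<\mu(\tau)$, some unforced solution with $\|x_0\|_A\le\Delta$ satisfies
\[
\limsup_{t\to\infty}|x(t)|_A\ge\epsilon .
\]
\end{enumerate}
In particular, the loop is nominally ISS, and $\mu_\Delta=\mu$ for every $\Delta\in(0,\infty]$.
\end{theo}

\begin{proof}
The function $F(p)=1/\mu(\min\{1,\arcsin\sqrt p\})$ is lower semicontinuous, with values in $[1,\infty]$. Proposition \ref{series} provides a nonresonant $\alpha$ with
\begin{equation}\label{choice}
\Sigma_\alpha(\sin^2\tau)=1/\mu(\tau),\qquad \tau\in[0,1].
\end{equation}

\emph{Point 1.} We check the three conditions of Lemma \ref{upper}.

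Let $u$ be constant with $|u|\le1$, and let $w=0$. The discs $|z_j|\le1$ are forward invariant, and on them $300|a|\le303<20^2$. So $\mathcal B$ is forward invariant. The sets $\{y=0\}$ and $\{\re z_7=0\}$ are invariant too. This gives the first condition.

Since the $\Omega_j$ are real, $\frac d{dt}|z_j|\le|z_j|-|z_j|^3+\|w\|$. Hence $|z_j|$ is bounded in terms of the initial data and $\|w\|$ for $t\ge0$, and in terms of $\|w\|$ alone for $t\ge1$. The coefficient of $y$ in \eqref{net} then has bounds of the same two kinds, for $t\ge0$ and $t\ge2$ respectively. The term $-y^3$ gives such bounds for $y$, for $t\ge0$ and $t\ge3$. This is the second condition.

Let $x$ be a bounded entire solution. Each $|z_j|^2$ solves the logistic equation $\dot r=2r(1-r)$. So $|z_j|\le1$, and either $|z_j|\equiv1$ or $|z_j|^2=O(e^{2t})$ as $t\to-\infty$. Also $|y|\le20$, since a larger value would grow without bound in backward time. Thus $x(t)\in\mathcal B$.

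If $y\equiv0$, then $x(t)\in A$. Otherwise $y$ never vanishes. Lemma \ref{back}, applied to $\varrho=|y|$, shows that
\[
\int_t^0a\,|z_0\cdots z_7|^2
\]
is unbounded as $t\to-\infty$. This forces $|z_j|\equiv1$ for all $j$. Then $z_0(t)\bar z_0(t-\tau)=e^{i\tau}$, so $p=\sin^2\tau$. Hence $(z_1,\dots,z_7)$ solves the phase model, with $s$ unbounded. Lemma \ref{trap} and \eqref{choice} give $|\re z_7|\le\mu(\tau)$. By \eqref{dist}, the third condition holds with $\nu=\mu(\tau)$.

\emph{Point 2.} Take $z_0(t)=e^{it}$. Take for $(z_1,\dots,z_7)$ the solution of Lemma \ref{run} with $p=\sin^2\tau$ and the given $\epsilon$. Let $y=\min\{\Delta,1\}$ on $[-1,0]$, and let $y$ follow \eqref{net} afterwards. This is an unforced solution in $\mathcal B$ with $\|x_0\|_A\le\Delta$ and $y>0$. It satisfies
\[
\log y(t)=\log y(0)+300\,s(t)-\int_0^ty^2 .
\]
Suppose that $\limsup y(t)<\epsilon$. Since $\epsilon<1$, Lemma \ref{run} gives
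\[
\liminf_{t\to\infty}\frac{\log y(t)}t\ge\sqrt\epsilon-\epsilon^2>0,
\]
which is absurd. Hence $\limsup y(t)\ge\epsilon$, and \eqref{dist} gives Point 2.
\end{proof}

Theorems \ref{usc} and \ref{exact} combine as follows.

\begin{cor}\label{char}
Let $1<\Delta<\infty$ and $\mu:[0,1]\to[0,1]$. The following are equivalent.
\begin{enumerate}
\item $\mu$ is the least offset $\mu_\Delta$ of some locally Lipschitz, nominally ISS loop.
\item $\mu$ is upper semicontinuous and $\mu(0)=0$.
\item $\mu$ is the least offset $\mu_\Delta$ of the polynomial loop \eqref{net} for some $\alpha\in(2,3)$ at which this loop is nominally ISS.
\end{enumerate}
\end{cor}

\subsection{Offset and restriction at an equilibrium}
We now take $A=\{0\}$, which is the setting of \cite{teel}. The state is $x=(z_0,\dots,z_7)\in\C^8=\R^{16}$. The control is $u=(u_0,\dots,u_7)$ and the feedback is $k(x)=x$, so that $u(t)=x(t-\tau)$.

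A hat on a polynomial from \eqref{polys} means that it is evaluated with
\[
z_j\ \text{replaced by}\ \frac{z_j}{\bar z_j}=\frac{z_j^2}{|z_j|^2},\qquad p=\frac{(\im(z_0\bar u_0))^2}{|z_0u_0|^2}.
\]
Put $\Pi=8^{36}|u_0z_0z_1\cdots z_7|^8$. The polynomials $\Omega_j$ and $\epsilon^2a$ have degree at most four in $p$ and in each $z_j$. Therefore $\Pi\hat\Omega_j$ and $\Pi\hat\epsilon^2\hat a$ are polynomials in $(x,u)$. They vanish where $\Pi$ does, because the hatted quantities are bounded. The inequality of arithmetic and geometric means gives
\begin{equation}\label{Pi}
0\le\Pi\le2^{12}|u|^8|x|^{64}.
\end{equation}

For a real polynomial $g(x,u)$, to be chosen below, consider
\begin{equation}\label{cone}
\dot z_0=(g+i)z_0+w_0,\qquad \dot z_j=\big(g+\tfrac i2\Pi\hat\Omega_j\big)z_j+w_j,\quad 1\le j\le7 .
\end{equation}
Write $\Sigma=\Sigma_\alpha(\sin^2\tau)$. Nonzero unforced solutions have three properties.
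\begin{enumerate}
\item[(P1)] We have $\frac d{dt}\log|x|=g$, and the ratios $|z_j|/|x|$ are constant. If a component vanishes, then it stays zero and $\Pi\equiv0$.
\item[(P2)] If no component vanishes, then $\hat\epsilon$ is constant. For $t\ge\tau$, or for all $t$ if the solution is entire, we have $p=\sin^2\tau$. The numbers $z_j/\bar z_j$ then solve the phase model in the time $\int\Pi\,dt$. So $\int_{t'}^t\Pi\hat a$ is an increment of $s$, to which Lemma \ref{trap} applies.
\item[(P3)] If $1\le\Sigma<\infty$ and $r>0$, there is a solution with $|x|=r$ on $[-1,0]$ such that, for $t\ge0$,
\[
\hat\epsilon=\frac1{2\Sigma},\qquad \hat a\ge\frac45,\qquad \Pi=|u|^8|x|^{64}.
\]
\end{enumerate}
To obtain (P3), take a history with all $|z_j|=r/\sqrt8$ and $\arg z_0(t)=t$. Start the numbers $z_j/\bar z_j$ on the solution of Lemma \ref{run} with $\epsilon=1/(2\Sigma)$.

\begin{theo}\label{point}
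Let $\mu$ be as in Theorem \ref{exact}, and take
\[
g=\Pi\,(\hat\epsilon^2\hat a-|x|^2)-|x|^{74}.
\]
There is $\alpha\in(2,3)$ such that, for every $\tau\in[0,1]$, the origin of \eqref{cone} is globally ISS with offset $2\mu(\tau)$, and
\[
\tfrac14\mu(\tau)\le\mu_\Delta(\tau)\le2\mu(\tau)\qquad\text{for all }\Delta\in(0,\infty].
\]
\end{theo}

\begin{proof}
Choose $\alpha$ as in \eqref{choice}. The first condition of Lemma \ref{upper} is clear. The second holds because $\frac d{dt}|x|\le-|x|^{75}+\|w\|$ whenever $|x|\ge2$.

Let $x$ be a nonzero bounded entire solution. By (P1) and Lemma \ref{back}, $\int_t^0\Pi\hat\epsilon^2\hat a$ is unbounded as $t\to-\infty$. So no component vanishes, and (P2) gives $|\hat\epsilon|\le\mu(\tau)$. Then $g\le-|x|^{74}$ whenever $|x|\ge2\mu(\tau)$. A value $|x(t)|>2\mu(\tau)$ would therefore grow without bound in backward time. Lemma \ref{upper} now gives global ISS with offset $2\mu(\tau)$.

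For the lower bound, suppose that $\mu(\tau)>0$. Take the solution (P3) with $r<\min\{\Delta,\mu(\tau)/4\}$. It has $\hat\epsilon=\mu(\tau)/2$. Whenever $|x|\le\mu(\tau)/4$ and $|u|^8\ge|x|^8/2$, we get
\begin{equation}\label{push}
g\ge\tfrac12|x|^{72}\big(\tfrac{16}5-1\big)|x|^2-|x|^{74}=\tfrac1{10}|x|^{74}.
\end{equation}
Hence $|x|$ never falls below $r$.

Suppose that $r_*=\liminf_{t\to\infty}|x(t)|<\mu(\tau)/4$. For small $\eta>0$ and large $t$, inequality \eqref{push} applies whenever $|x|\le r_*+\eta$. So $|x|$ eventually reaches $r_*+\eta$ and never falls below it again. This contradicts the definition of $r_*$.
\end{proof}

\begin{theo}\label{restr}
Let $R:[0,1]\to[1,\infty]$ be lower semicontinuous, with $R(0)=\infty$. Consider \eqref{cone} without disturbances, with
\[
g=\Pi\hat\epsilon^2\hat a-1-|x|^{74}+|u|^{74}.
\]
There is $\alpha\in(2,3)$ such that the following hold for every $\tau\in[0,1]$.
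\begin{enumerate}
\item For each finite $\Delta\in(0,R(\tau)/2]$, there is $C$ such that $\|x_0\|\le\Delta$ implies $|x(t)|\le C\|x_0\|e^{-t/2}$ for all $t\ge0$.
\item If $R(\tau)<\infty$, then some solution with $\|x_0\|=2R(\tau)$ is unbounded.
\end{enumerate}
In particular, the origin is globally asymptotically stable at $\tau=0$. For finite $R(\tau)$, no offset is compatible with a restriction $\Delta\ge2R(\tau)$.
\end{theo}

\begin{proof}
By Proposition \ref{series}, choose $\alpha$ with $\Sigma=R(\tau)^{36}$ for all $\tau\in[0,1]$. By \eqref{Pi}, $g$ is bounded above when $u$ is bounded. So solutions exist for all $t\ge0$ if $\tau>0$. For $\tau=0$, this follows from the bounds below. Along a nonzero solution,
\[
W(t)=\log|x(t)|+\int_{t-\tau}^t|x|^{74}\qquad\text{satisfies}\qquad \dot W=\Pi\hat\epsilon^2\hat a-1 .
\]

\emph{Point 1.} Put $\epsilon_0=2^{-7}\Delta^{-36}$. Since $\Delta\le R(\tau)/2$, we have $\epsilon_0>1/\Sigma$.

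Suppose first that a component vanishes or that $|\hat\epsilon|\le\epsilon_0$. By \eqref{Pi}, $\Pi\hat\epsilon^2\hat a\le1/2$ as long as $|x|,|u|\le\Delta$. In particular $g<0$ when $|u|\le|x|=\Delta$. So $|x|\le\Delta$ at all times, and $\dot W\le-1/2$. This gives
\[
|x(t)|\le e^{\Delta^{74}}|x(0)|e^{-t/2}.
\]

Suppose next that no component vanishes and that $|\hat\epsilon|>\epsilon_0$. On $[0,\tau]$ we have $|u|\le\Delta$. So there $|x(t)|\le C_1|x(0)|$, and $W(\tau)\le\log|x(0)|+C_1$, with $C_1$ depending only on $\Delta$. For $t\ge\tau$, (P2) and Lemma \ref{trap} give
\[
\log|x(t)|\le W(t)\le W(\tau)+M-(t-\tau).
\]
This proves Point 1.

\emph{Point 2.} Take the solution (P3) with $r=2R(\tau)$. Whenever $|x|\ge r$ and $|u|\ge r$,
\[
\Pi\hat\epsilon^2\hat a\ge2^{72}\cdot\tfrac14\cdot\tfrac45\ge2 .
\]
In particular $g\ge1$ when $|u|\ge|x|=r$. So $|x|\ge r$ at all times, and $\dot W\ge1$. Hence $x$ is unbounded.
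\end{proof}

\subsection{Comparative Review}
\begin{itemize}
\item The closest results are those of \cite{teel} and \cite[Theorem 4]{sinha}. Theorems \ref{exact}--\ref{restr} show that their two limits cannot be supplemented by any rate, even for polynomial loops of fixed dimension and degree. For instance, the least offset can be exactly $1/\log\log(e^e/\tau)$. Since our lower bounds use unforced solutions, giving up the original gain does not help.

\item The proof in \cite{sinha} assumes that the vector field vanishes on $A$. That paper also measures a history by its distance to the constant histories in $A$, whereas we use the pointwise distance. The set in Theorem \ref{exact} does not consist of equilibria. In Theorems \ref{point} and \ref{restr}, the extra assumption holds and the two distances coincide.

\item Earlier pathologies of polynomial systems concern the stability verdict \cite{arnold,ilya76,korda} or the available Lyapunov functions \cite{gasanov}. The universal differential equation of \cite{bournez} approximates prescribed functions of time. Theorem \ref{exact} instead prescribes a robustness measure exactly, at all delays simultaneously, and Theorem \ref{usc} gives the matching necessary condition.

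\item Several ingredients are classical. The inductive choice of a Liouville frequency follows \cite{furst,ak}. The link between bounded orbits and solutions of a cohomological equation goes back to \cite{gh}. Clearing denominators by a change of time, and letting a radial variable integrate an output, are used in \cite{korda}. The steps specific to this article are the exact representation in Proposition \ref{series} and its conversion into an offset.

\item Our results concern the given feedback, and another feedback may do better on the same plants. The parameter $\alpha$ is a real number obtained as a limit. We have not tried to minimize the dimensions or the degrees.
\end{itemize}

\section{Comparison using Examples}\label{examples}
The first example concerns the retention of the gain, which is a main feature of \cite[Theorem 4]{sinha}. The second shows that an irregular dependence on the delay also occurs with explicit integer coefficients.

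\subsection{Example 1}
Let $\mu(\tau)=1/n$ if $\tau=j/n\in(0,1]$ in lowest terms, and let $\mu(\tau)=0$ otherwise. The sets $\{\mu\ge c\}$ are finite for $c>0$, so $\mu$ is upper semicontinuous. For the value of $\alpha$ given by Theorem \ref{exact}, the loop \eqref{net} is globally ISS with zero offset if and only if $\tau$ is zero or irrational. At $\tau=j/n$, the least offset is exactly $1/n$.

Suppose that the loop is globally ISS with zero offset and gain $\gamma$ at the delay $\tau$. Let $\tau'\in(0,1]$ be rational. The solutions built in Point 2 of Theorem \ref{exact} for the delay $\tau'$ stay in $\mathcal B$ and have $z_0(t)=e^{it}$. They therefore solve the loop with delay $\tau$, under a disturbance with $\|w\|\le L|\tau-\tau'|$. Here $L$ is a Lipschitz constant of \eqref{net} in $u$ on $\mathcal B\times\{|u|\le1\}$. It follows that
\[
\mu(\tau')\le\gamma(L|\tau-\tau'|).
\]
For a fixed $\gamma$, this excludes a neighborhood of every rational $\tau'\in(0,1]$. So the offset can be removed at almost every delay. Yet any given gain, including the delay-free one, can be kept with zero offset only on a nowhere dense set of delays.

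\subsection{Example 2}
Let $x=(z_1,z_2)\in\C^2$ and $u(t)=x(t-\tau)$. Consider two oscillators with amplitude-dependent frequencies,
\[
\dot z_1=(i|z_1|^2-b)z_1,\qquad \dot z_2=(i|z_1|^4-b)z_2,\qquad b=|x+u|^2+(|z_1|^2-|z_2|^2)^2 .
\]
This loop has dimension four, degree five and integer coefficients. We claim that the origin is globally asymptotically stable if and only if $\tau/\pi$ is not a quotient of two odd positive integers.

We have $\frac d{dt}|x|^2=-2b|x|^2\le0$, so the origin is stable and all solutions are bounded. The limit set of a solution consists of entire solutions on which $|x|$ is constant. On a nonzero one, $b\equiv0$. Then $|z_1|^2=|z_2|^2=\lambda>0$ is constant, and
\[
e^{i\lambda\tau}=e^{i\lambda^2\tau}=-1 .
\]
Thus $\lambda\tau=\pi j$ and $\lambda^2\tau=\pi n$, with $j,n$ odd and positive. Hence $\tau/\pi=j^2/n$.

Conversely, let $\tau=\pi j/n$ with $j,n$ odd and positive. Then $x(t)=\sqrt n\,(e^{int},e^{in^2t})$ is a periodic solution. This proves the claim. The loop is therefore globally asymptotically stable without delay, while the delays that preserve this property and those that destroy it are both dense in $[0,1]$.

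\section{Conclusion}\label{concl}
For constant input delays in $[0,1]$ and a finite restriction larger than one, the least offsets with values in $[0,1]$ of nominally ISS loops are exactly the upper semicontinuous functions that vanish at zero. A single polynomial loop with one real parameter realizes all of them. At an equilibrium, the offset can be prescribed up to constant factors, and so can the restriction in a loop without disturbances. Any general improvement of the robustness theorems in \cite{teel,sinha} by a rate, by monotonicity, or by an interval of offset-free delays must therefore assume more than nominal ISS and polynomial data. We leave open whether the offset can be prescribed exactly at an equilibrium of a polynomial loop.

\begin{thebibliography}{99}
\bibitem{survey} A. Chaillet, I. Karafyllis, P. Pepe and Y. Wang, ``The ISS framework for time-delay systems: a survey,'' arXiv:2206.06167, 2022.
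\bibitem{teel} A. R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Automat. Control}, vol. 43, pp. 960--964, 1998.
\bibitem{sinha} P. Sinha, I.-C. Mor\u{a}rescu and S. Srikant, ``Set input-to-state stability under input delays for nonlinear systems with disturbances,'' arXiv preprint, July 2022.
\bibitem{mazenc} F. Mazenc, M. Malisoff and T. N. Dinh, ``Robustness of nonlinear systems with respect to delay and sampling of the controls,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{efimov} D. Efimov, J. Schiffer and R. Ortega, ``Robustness of delayed multistable systems with application to droop-controlled inverter-based microgrids,'' \emph{Int. J. Control}, vol. 89, 2016.
\bibitem{davidow} M. Davidow, B. Shayak and R. H. Rand, ``Analysis of a remarkable singularity in a nonlinear DDE,'' arXiv:1701.00201, 2017.
\bibitem{fiedler} B. Fiedler, A. L\'opez Nieto, R. H. Rand, S. M. Sah, I. Schneider and B. de Wolff, ``Coexistence of infinitely many large, stable, rapidly oscillating periodic solutions in time-delayed Duffing oscillators,'' arXiv:1906.06602, 2019.
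\bibitem{arnold} V. I. Arnol'd, ``Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations,'' \emph{Funct. Anal. Appl.}, vol. 4, pp. 173--180, 1970.
\bibitem{ilya76} Yu. S. Il'yashenko, ``Analytic unsolvability of the stability problem and the problem of topological classification of the singular points of analytic systems of differential equations,'' \emph{Math. USSR-Sb.}, vol. 28, 1976.
\bibitem{korda} M. Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{gasanov} M. V. Gasanov, ``Converse Lyapunov theorems for planar singularities and two oscillatory modes,'' arXiv:2612.28914, 2026.
\bibitem{sontag} E. D. Sontag and Y. Wang, ``On characterizations of input-to-state stability with respect to compact sets,'' in \emph{Proc. IFAC Nonlinear Control Systems Design Symposium}, 1995.
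\bibitem{hale} J. K. Hale, \emph{Asymptotic Behavior of Dissipative Systems}. Amer. Math. Soc., 1988.
\bibitem{bournez} O. Bournez and A. Pouly, ``A universal ordinary differential equation,'' \emph{Log. Methods Comput. Sci.}, vol. 16, 2020.
\bibitem{furst} H. Furstenberg, ``Strict ergodicity and transformation of the torus,'' \emph{Amer. J. Math.}, vol. 83, pp. 573--601, 1961.
\bibitem{ak} D. V. Anosov and A. B. Katok, ``New examples in smooth ergodic theory. Ergodic diffeomorphisms,'' \emph{Trans. Moscow Math. Soc.}, vol. 23, pp. 1--35, 1970.
\bibitem{gh} W. H. Gottschalk and G. A. Hedlund, \emph{Topological Dynamics}. Amer. Math. Soc., 1955.
\end{thebibliography}

\end{document}
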